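# On the Depth of Gaussianization for Arbitrary Data: Random Rotations Learn Principal Components

Claude

*Autonomous unpublished manuscript*

## Abstract

On Gaussian input, Gaussianization with random rotations needs a number of layers proportional to the dimension $D$. Experiments on other inputs show this growth for some distributions and no growth for others. We identify the property of the data that decides between the two. For an arbitrary signal with added Gaussian noise, $L\ll D$ layers of finite precision reach the likelihood of probabilistic PCA with $\Theta(L)$ components and a sample-dependent noise level, up to any fixed error per dimension. No training method reaches more. Linear depth is therefore necessary for every input with bounded covariance and concentrated norm, while a depth independent of $D$ suffices near any low-dimensional set. For the classical algorithm with exact marginals, we prove the corresponding upper bound on depth for all such noisy inputs, and the lower bound for weak signals.

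## 1 Introduction

Approximation theory shows that most generative models are universal, but it rarely says at what cost. Gaussianization (Chen & Gopinath, 2000) is simple enough for the cost to be computed. It alternates rotations with coordinatewise maps, and its cost is its number of layers.

Draxler et al. (2023) showed that with random rotations this number grows linearly in $D$ for Gaussian input. Their experiments on non-Gaussian data were mixed. Some distributions needed linear depth. For others, including images of increasing resolution, the depth stopped growing. They also found that counting the dependencies between coordinates does not explain the difference.

We give a formula for what a flow of sublinear depth can learn about an arbitrary signal with added noise. Our contributions are:

- No flow with $L$ layers of finite precision beats a PCA model with $O(L)$ components. This includes flows trained end-to-end (Section 4.1).
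- One trained bit per coordinate and layer suffices to match a PCA model with $\Omega(L)$ components (Section 4.2).
- Exact iterative Gaussianization removes a fixed fraction of the loss in $d$ layers whenever $d\ll D$ principal components hold a fixed fraction of the variance. For weak signals we prove a converse (Section 4.3).
- Both linear and dimension-free scaling follow, under explicit conditions on the data (Section 5).

At sublinear depth, non-Gaussian structure thus matters only through a single number per sample: its distance from a linear subspace.

## 2 Related Work

Gaussianization was developed further by Laparra et al. (2011), Meng et al. (2020) and Dai & Seljak (2021). The classical guarantees concern weak convergence. Cozzi & Santambrogio (2025) study a continuous-time analogue in sliced Wasserstein distance.

The closest work is that of Draxler et al. (2023). For Gaussian input, they count parameters to bound the depth of an exact representation, and they compute the rate at small loss. Chen & Liu (2025) prove a contraction rate for a variational variant, and Thurin et al. (2026) prove rates for slice matching. These rates also assume Gaussian or elliptical input. We know of no earlier result that determines how the depth depends on a general input, in KL divergence.

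Several of our tools are established. Counting bounds for the depth of flows appear in Koehler et al. (2021). Bounding the effect of training by the information it uses is standard in learning theory (Xu & Raginsky, 2017). Diaconis & Freedman (1984) showed that random projections are nearly Gaussian when norms concentrate and samples are nearly orthogonal, and Reeves (2017) gave entropic versions. These results describe the first layer, whereas we must follow the data through up to $\Theta(D)$ fitted nonlinear layers. Our computation with pairs of samples follows Diaconis & Freedman and Kaufman (1968). Daneshmand et al. (2021) study a linear relative of the dynamics, namely random layers with batch normalization.

## 3 Gaussianization Fundamentals

### 3.1 Model

A flow with $L$ layers is
$$F=t_L\circ Q_L\circ\cdots\circ t_1\circ Q_1 .$$
The $Q_l$ are independent and Haar distributed on $O(D)$. Each $t_l$ applies an increasing bijection of $\mathbb R$ to every coordinate. These bijections and their inverses are locally absolutely continuous.

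Let $\gamma=\mathcal N(0,I)$, and let $p$ be the law of the data $X$. The model density is $q=\gamma(F)\,|\det\nabla F|$, and the loss is
$$\mathcal L_L=\mathrm{KL}(p\|q)=\mathrm{KL}(F_\#p\|\gamma).$$
We study the expected **gain** in nats per dimension,
$$\Delta_L=\tfrac1D\,\mathbb E[\mathcal L_0-\mathcal L_L].$$

**Assumption 1.** $X=S+\sigma Z$, where $0<\sigma<1$ and $Z\sim\gamma$ is independent of $S$. Moreover $\mathbb ES=0$ and $\mathbb E|X|^2=D$.

This assumption is in force throughout. The signal $S$ is otherwise arbitrary, and may be discrete or supported on a manifold. The noise plays the role of dequantization and gives $\mathcal L_0\le D\log(1/\sigma)$.

### 3.2 Training

In **exact iterative Gaussianization**, $t_l$ maps each marginal of its input to $\mathcal N(0,1)$. The loss then drops by the sum of the marginal KL divergences (Cardoso, 2003).

In a **$b$-bit flow**, each of the $LD$ scalar maps is chosen from a list of at most $2^b$ maps. The lists are fixed before the rotations are drawn. The choice may depend in any way on $p$, on training samples and on all rotations. Every implementation with a fixed number of floating-point parameters per scalar map has this form.

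### 3.3 Principal components as a baseline

Define
$$G_d=\max_{\Pi}\ \mathbb E\Big[-\tfrac12\log\Big(\sigma^2+\tfrac1D|S-\Pi S|^2\Big)\Big],\tag{1}$$
where $\Pi$ ranges over orthogonal projections of rank $d$. To leading order for $d\ll D$, this is the gain of probabilistic PCA (Tipping & Bishop, 1999) with a residual variance that may differ between samples.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\operatorname{Cov}S$, and put
$$\beta_d=(\lambda_1+\dots+\lambda_d)/D,\qquad v=\operatorname{Var}(|S|^2/D).$$
Then
$$\frac{\beta_d}2\le G_d\le\frac{\beta_d+v}{2\sigma^2}.\tag{2}$$
The left inequality is Jensen's. For the right one, the bound $w-\log(1+w)\le w^2/(1+w)$ gives $G_0\le v/(2\sigma^2)$. Subtracting $\Pi S$ lowers the logarithm in (1) by at most $|\Pi S|^2/(\sigma^2D)$.

## 4 Analytic scaling behavior for arbitrary input

### 4.1 Limitations of any training method

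**Theorem 1.** *Let $D\ge8$ and $0\le d\le D/2$. Every $b$-bit flow satisfies*
$$\Delta_L\le G_d+\frac dD\log\frac1\sigma+\frac{23\,bL\,\lambda_{d+1}+4}{\sigma^2D}.$$

Since $\lambda_{d+1}\le D/(d+1)$, the last term is small once $d\gg bL$. The trained maps contain at most $bLD$ bits about the first rotation, and this is too little to locate more than about $bL$ directions. Only the randomness of $Q_1$ is used. The bound therefore also covers learned later rotations, if their parameters are counted in $b$. The proof is in Appendix A.1.

### 4.2 Attaining the bound

**Theorem 2.** *For every $\varepsilon>0$ there is $C=C(\varepsilon,\sigma)$ with the following property. For $1\le d\le D/C$, some $1$-bit flow with at most $Cd$ layers has gain at least $G_d-\varepsilon$. Each of its layers is chosen without knowledge of the later rotations.*

The flow first contracts the best subspace by small linear steps. It then moves every sample to the sphere of radius $\sqrt D$ by small nonlinear steps, which need no training. See Appendix A.2.

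Let $\Delta^*_{L,b}$ be the best gain of a $b$-bit flow with $L$ layers. Theorem 1 with $d=CbL$ and Theorem 2 with $d=\lfloor L/C\rfloor$ give our main result.

**Corollary 1.** *For every $\varepsilon>0$ there is an integer $C=C(\varepsilon,\sigma)$ such that, for all integers $b\ge1$ and $C\le L\le D/(C^2b)$,*
$$G_{\lfloor L/C\rfloor}-\varepsilon\ \le\ \Delta^*_{L,b}\ \le\ G_{CbL}+\varepsilon .$$

**Up to a constant factor, one layer with a random rotation is worth one principal component, for every signal distribution.**

### 4.3 Exact iterative Gaussianization

Neither theorem covers the classical algorithm, which takes full greedy steps with unlimited precision. Its nonlinear maps could destroy a principal subspace before profiting from it. They could also extract more than finitely many bits allow. The next result excludes the first possibility.

**Theorem 3.** *For every $\beta\in(0,1]$ there is $c=c(\beta,\sigma)>0$ with the following property. If $d\le cD$ and $\beta_d\ge\beta$, then exact iterative Gaussianization satisfies*
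$$\Delta_L\ge c\,L/d\qquad\text{for }1\le L\le d .$$

As $\mathcal L_0\le D\log(1/\sigma)$, **$d$ layers remove a fixed fraction of the loss, however large $D$ is.** For weak signals we also exclude the second possibility.

**Theorem 4.** *There are absolute constants $c_0,C>0$ with the following property. If $|S|^2\le c_0D$ almost surely, then exact iterative Gaussianization satisfies*
$$\Delta_L\le 2G_d+C\Big(\sqrt{L/d}+d/D\Big)\qquad\text{for }1\le L\le d\le D .$$

The loss in Theorem 4 may still be proportional to $D$.

Both proofs start from the same observation. In a layer with gain $\delta$, samples move by about $\sqrt\delta$, but smooth statistics of their directions change by only $O(\delta)$. The small changes can therefore be summed over many layers. Appendix A.3 proves this, and Appendices A.4 and A.5 deduce the theorems.

## 5 Linear and favorable scaling

**Corollary 2 (linear depth).** *Suppose that $v\le\sigma^2\varepsilon/4$ and $D\ge16/(\sigma^2\varepsilon)$, with $0<\varepsilon\le1$. Every $b$-bit flow with gain $\varepsilon$ has*
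$$L\ge\frac{\sigma^2\varepsilon}{92\,b\lambda_1}\,D .$$
*If also $|S|^2\le c_0D$ and $D$ is large, exact iterative Gaussianization needs $L\ge c(\varepsilon,\lambda_1)D$ layers to gain $\varepsilon$.*

*Proof.* Combine (2) with Theorem 1 for $d=0$. For the second claim, use Theorem 4 with $d$ a small multiple of $D$. ∎

For example, let $S$ be any rotation of a vector of independent scaled signs. One suitable rotation followed by one coordinatewise map removes the whole loss. With random rotations, removing a fixed fraction takes $\Omega(D/b)$ layers.

**Corollary 3 (dimension-free depth).** *Suppose that $S/\sqrt D$ takes values in a union of $N$ balls of radius $\sigma\sqrt\varepsilon$, and that $D/N$ exceeds a constant depending on $(\varepsilon,\sigma)$. Then a $1$-bit flow with $C(\varepsilon,\sigma)N$ layers has expected loss at most $2\varepsilon D$. If $\sigma^2(1+\varepsilon)<1$, exact iterative Gaussianization removes a fraction $c(\varepsilon,\sigma)$ of the loss in $N$ layers.*

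*Proof.* Projecting onto the span of the centers gives $G_N\ge\log(1/\sigma)-\varepsilon/2$ and $\beta_N\ge1-\sigma^2(1+\varepsilon)$. Apply Theorems 2 and 3. ∎

The hypothesis holds with $N$ independent of $D$ for a Lipschitz image of a fixed cube. It also holds for pixel averages of images from a fixed compact subset of $L^2([0,1]^2)$, at every resolution. This agrees with the plateau that Draxler et al. (2023) observed on rescaled EMNIST.

## 6 Conclusion

With random rotations and finite precision, the gain at sublinear depth is described by the single sequence $G_d$. For data of concentrated norm, the required depth is the number of principal components that hold a fixed share of the variance. Learning anything beyond that model takes better rotations or linear depth.

Our results for the exact algorithm are less complete. The fraction in Theorem 3 is small and not explicit. We have not proved Theorem 4 for strong signals, where samples that leave a thin shell would have to be followed further. Finally, all our bounds are in nats per dimension, so they say nothing about inputs whose entire loss is $o(D)$.

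## References

- Cardoso, J.-F. Dependence, correlation and Gaussianity in independent component analysis. *JMLR*, 2003.
- Chen, S. and Gopinath, R. Gaussianization. *NeurIPS*, 2000.
- Chen, Y. and Liu, S. Rotated mean-field variational inference and iterative Gaussianization. arXiv:2510.07732, 2025.
- Cozzi, G. and Santambrogio, F. Long-time asymptotics of the sliced-Wasserstein flow. *SIAM J. Imaging Sci.*, 2025.
- Dai, B. and Seljak, U. Sliced iterative normalizing flows. *ICML*, 2021.
- Daneshmand, H., Joudaki, A., and Bach, F. Batch normalization orthogonalizes representations in deep random networks. *NeurIPS*, 2021.
- Diaconis, P. and Freedman, D. Asymptotics of graphical projection pursuit. *Ann. Statist.*, 1984.
- Draxler, F., Kühmichel, L., Rousselot, A., Müller, J., Schnörr, C., and Köthe, U. On the convergence rate of Gaussianization with random rotations. *ICML*, 2023.
- Kaufman, R. On Hausdorff dimension of projections. *Mathematika*, 1968.
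- Koehler, F., Mehta, V., and Risteski, A. Representational aspects of depth and conditioning in normalizing flows. *ICML*, 2021.
- Laparra, V., Camps-Valls, G., and Malo, J. Iterative Gaussianization: from ICA to random rotations. *IEEE Trans. Neural Netw.*, 2011.
- Meckes, E. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.
- Meng, C., Song, Y., Song, J., and Ermon, S. Gaussianization flows. *AISTATS*, 2020.
- Otto, F. and Villani, C. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 2000.
- Reeves, G. Conditional central limit theorems for Gaussian projections. *ISIT*, 2017.
- Talagrand, M. Transportation cost for Gaussian and other product measures. *GAFA*, 1996.
- Thurin, G., Boyer, C., and Nadjahi, K. Convergence rates for distribution matching with sliced optimal transport. arXiv:2602.10691, 2026.
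- Tipping, M. and Bishop, C. Probabilistic principal component analysis. *JRSS B*, 1999.
- Xu, A. and Raginsky, M. Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*, 2017.

## A Proofs

Write $\Pi^\perp=I-\Pi$. From A.2 on, we undo each rotation at the end of its layer. A layer is then
$$X\mapsto\sum_it_i(\theta_i\cdot X)\,\theta_i$$
for a Haar orthonormal basis $(\theta_i)$. This is the same model, because the relative rotations are again independent and Haar, and the loss is rotation invariant. We write $x_l$ for the sample after $l$ layers, divided by $\sqrt D$. A superscript $+$ denotes the value after one more layer.

### A.1 Proof of Theorem 1

With the Frobenius metric, $SO(m)$ has Ricci curvature $(m-2)/4$ (Meckes, 2019). Hence every law $\nu$ on it satisfies (Otto & Villani, 2000)
$$W_2^2(\nu,\mathrm{Haar})\le\tfrac8{m-2}\,\mathrm{KL}(\nu\|\mathrm{Haar}).\tag{3}$$

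Let $\Pi$ project onto the $d$ leading eigenvectors of $\operatorname{Cov}S$. Put $m=D-d$ and $Y=\Pi^\perp S\in\mathbb R^m$. Let $T$ record the chosen maps.

Let $\mathcal C$ consist of $Q_2,\dots,Q_L$, the restriction of $Q_1$ to the range of $\Pi$, and $\det Q_1$. Then $Q_1=Q_0\operatorname{diag}(I_d,R)$, where $Q_0$ is determined by $\mathcal C$, and $R$ is Haar on $SO(m)$ and independent of $\mathcal C$. The test sample $(S,Z)$ is independent of $(\mathcal C,T,R)$.

We have $q(X)=\tilde q(Q_1X)$ for a density $\tilde q$ determined by $(\mathcal C,T)$. Write $h$ for differential entropy and $Z'$ for a standard normal in $\mathbb R^m$. Gibbs' inequality and conditioning give
$$-\mathbb E\log q(X)\ge h(Q_1X\mid\mathcal C,T,S)=\tfrac d2\log(2\pi e\sigma^2)+h(RY+\sigma Z'\mid\mathcal C,T,S).$$

Fix $(\mathcal C,T,S)$, and let $W$ be the $W_2$ distance between the law of $RY$ and $\mathcal N(0,|Y|^2I/m)$. These two laws have the same second moment. After adding $\sigma Z'$, their entropies therefore differ by exactly their KL divergence. By convexity of KL, this divergence is at most $W^2/(2\sigma^2)$. Since $D\Delta_L=\frac D2\log(2\pi e)+\mathbb E\log q(X)$, we obtain
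$$D\Delta_L\le d\log\tfrac1\sigma-\tfrac m2\,\mathbb E\log\big(\sigma^2+\tfrac{|Y|^2}m\big)+\frac{\mathbb EW^2}{2\sigma^2}
\le d\log\tfrac1\sigma+DG_d+\frac{\mathbb EW^2}{2\sigma^2}.$$

It remains to bound $W$. Given $(\mathcal C,T)$, couple $R$ optimally with a Haar matrix $R'$, independently of $S$. We have $I(R;T\mid\mathcal C)\le bLD\log2$ and $m-2\ge D/4$. So (3) gives $\mathbb E\|R-R'\|_F^2\le23bL$, and
$$\mathbb E|(R-R')Y|^2\le23\,bL\,\lambda_{d+1}.$$
The vector $R'Y$ is uniform on a sphere. Coupling radially, its squared $W_2$ distance to the Gaussian above is at most $2|Y|^2/m$, which has mean at most $4$. Thus $\mathbb EW^2\le46\,bL\lambda_{d+1}+8$. ∎

### A.2 Proof of Theorem 2

In this proof $c$ and $C$ are absolute constants. By the change of variables formula,
$$\Delta_L=\mathbb E\big[\tfrac1D\log|\det\nabla F|+\tfrac12-\tfrac12|x_L|^2\big].\tag{4}$$
Let $\Pi$ attain $G_d$, and put $\vartheta=d/(D-d)$.

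**Linear phase.** For a uniform unit vector $\theta$, let $\epsilon(\theta)$ be the sign of $|\Pi\theta|^2$ minus its median. Put $\Xi=\sum_i\epsilon(\theta_i)\theta_i\theta_i^\top$. Then $\Xi^2=I$. By invariance and $\mathbb E\operatorname{tr}\Xi=0$,
$$\mathbb E\,\Xi=\kappa(\Pi-\vartheta\Pi^\perp),\qquad \kappa=\tfrac Dd\,\mathbb E\big||\Pi\theta|^2-\text{median}\big|\le1.$$
The Beta variable $|\Pi\theta|^2$ has variance of order $d/D^2$ and fourth central moment $O(d^2/D^4)$. Hölder's inequality therefore gives $\kappa\ge c/\sqrt d$.

Fix $T_1\ge1$ and a small $\varepsilon_1$. Apply $L_1=\lceil T_1^2/(\kappa^2\varepsilon_1)\rceil$ layers $x^+=(I-\eta\Xi)x$, with $\eta=T_1/(\kappa L_1)$. Each scalar map is $s\mapsto(1\pm\eta)s$, and $L_1\eta^2\le\varepsilon_1$. The phase contributes $\frac{L_1}2\log(1-\eta^2)\ge-\varepsilon_1$ to the determinant term in (4).

For fixed $x$, expanding the squares gives
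$$\begin{aligned}
\mathbb E|\Pi x^+|^2&\le(1-2\eta\kappa)|\Pi x|^2+\eta^2|x|^2,\\
\mathbb E|\Pi^\perp x^+|^2&\le(1+2\eta\kappa\vartheta)|\Pi^\perp x|^2+\eta^2|x|^2,\\
\mathbb E|x^+|^{-2}&\le(1+2\eta\kappa+C\eta^2)|x|^{-2}.
\end{aligned}$$
Let $r_1=|x_{L_1}|$, and suppose that $T_1\vartheta$ is small. Iterating the first two bounds gives
$$\mathbb E[r_1^2\mid x_0]\le|\Pi^\perp x_0|^2+\varepsilon_2|x_0|^2,\qquad \varepsilon_2=C(e^{-2T_1}+\varepsilon_1+T_1\vartheta).$$
Now apply Jensen's inequality conditionally on $S$. For the inverse moment, use the third bound and $\mathbb E|x_0|^{-2}\le C/\sigma^2$. We obtain
$$\mathbb E\log r_1\le-G_d+\frac{\varepsilon_2}{2\sigma^2},\qquad \mathbb E[r_1^2+r_1^{-2}]\le\frac{Ce^{2T_1}}{\sigma^2}.\tag{5}$$

**Radial phase.** Apply $T_2/\eta_2$ layers in which every scalar map is $s+\eta_2\chi(s)$, with $\chi(s)=\sin s-e^{-1/2}s$. For a standard normal $\zeta$,
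$$\mathbb E\chi'(r\zeta)=\mathbb E[\zeta\chi(r\zeta)]/r=k(r):=e^{-r^2/2}-e^{-1/2}.$$

Let $r=|x|$. Each $\theta_i\cdot X/r$ can be coupled with $\zeta$ with mean squared error at most $2/D$. Since $|\chi(s)|\le2|s|$, we get
$$(r^+)^2=r^2\big(1+2\eta_2N+O(\eta_2^2)\big),\qquad |N|\le2,\qquad \mathbb EN=k(r)+O(D^{-1/2}).$$
The expected log-determinant of the layer per dimension is at least
$$\eta_2k(r)-C\eta_2\big(\eta_2+r/\sqrt D\big)\ \ge\ \mathbb E\log(r^+/r)-C\eta_2\big(\eta_2+(1+r)/\sqrt D\big).$$

Put $V=r^2+r^{-2}-2$. Since $k(r)(r^2-r^{-2})\le-cV$, for small $\eta_2$ and large $D$ we have
$$\mathbb EV^+\le(1-c\eta_2)V+C\eta_2(\eta_2+D^{-1/2}).$$
By (5), $\mathbb Er\le Ce^{T_1}/\sigma$ throughout the phase, and at its end
$$\mathbb EV\le Ce^{2T_1-cT_2}/\sigma^2+C(\eta_2+D^{-1/2}).$$

Finally, $r^2/2-1/2-\log r\le V/2$. Summing the log-determinants in (4) yields
$$\Delta_L\ge G_d-\frac{\varepsilon_2}{2\sigma^2}-\varepsilon_1-\frac{\mathbb EV}2-CT_2\Big(\eta_2+\frac{e^{T_1}}{\sigma\sqrt D}\Big).$$
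Choose $T_1$, $\varepsilon_1$, $T_2$ and $\eta_2$ in this order, and then require $D/d$ to be large. The errors sum to at most $\varepsilon$, and the depth is $O_{\varepsilon,\sigma}(d)$. ∎

### A.3 One exact layer

Condition on all earlier rotations. The current sample $X=\sqrt D\,x$ has an almost everywhere positive density $p_X$, with $\mathbb Ex=0$ and $\mathbb E|x|^2=1$. Put
$$y=|x|^2-1,\qquad K=\mathbb E\,xx^\top,\qquad \ell=\tfrac1D\log\frac{p_X(X)}{\gamma(X)}.$$
Then $\mathbb E\ell$ is the loss per dimension, and the negative part satisfies $\mathbb E\ell_-\le1/D$. Let $\delta$ be the expected gain of the next layer, and put $\alpha=\delta+1/D$. We assume $D\ge8$.

Let $\varphi$ be the standard normal density. For $g\in\mathbb R^D\setminus\{0\}$, let $p_g$ be the density of $\xi=g\cdot x$, and let $t$ be the increasing map that sends $p_g$ to $\varphi$. Put
$$f=p_g/\varphi,\qquad z=t(\xi),\qquad u=z-\xi.$$
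We regard $f$, $t'$ and $u$ as functions of the value $s$ of $\xi$. They satisfy
$$\log f=\log t'-\tfrac12(z^2-\xi^2).\tag{6}$$

A layer uses the vectors $g=\sqrt D\theta_i$, and it lowers $\ell$ by the average of the $D$ values of $\log f$. We instead take $g$ standard normal. Write $g=\kappa\sqrt D\theta$. Then $\mathbb E\kappa^2=1$, $0\le1-\mathbb E\kappa\le1/D$ and $0\le-\mathbb E\log\kappa\le2/D$. The factor $\kappa$ leaves $z$ unchanged and divides $t'$ by $\kappa$. Writing $\mathbb E_Q$ for the average over the next rotation, we get
$$\mathbb E_Q[x^+-x]=\mathbb E_g[ug]+O\big((\mathbb E_gz^2)^{1/2}/D\big),\qquad \mathbb E_Q[\ell^+-\ell]=-\mathbb E_g\log f+O(1/D).\tag{7}$$
For the same reason, $\mathbb E_g\mathrm{KL}(p_g\|\varphi)\le2\alpha$.

Let $H^2=\int(\sqrt{p_g}-\sqrt\varphi)^2$, so that $\mathbb E_gH^2\le2\alpha$. For any function $U$ with $|U|\le1$,
$$\int U^2\varphi\le2\int U^2p_g+2H^2.\tag{8}$$
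Let $\psi(a)=\min(a^2,|a|)$. This function is comparable to a convex function, and it is subadditive up to a constant. Let $\operatorname{clip}_R$ denote truncation to $[-R,R]$.

**Lemma 1.** *We have $\mathbb E|x^+-x|^2\le2\delta$ and $\mathbb E\psi(y)\lesssim\sqrt\alpha$. Each of*
$$\mathbb Eu^2,\quad\mathbb E\psi(\log f),\quad\mathbb E\psi(u\xi),\quad\mathbb E\psi(\ell^+-\ell),\quad\operatorname{tr}K^2$$
*is $O(\alpha)$.*

*Proof.* Let $\psi_0(a)=a+e^{-a}-1\gtrsim\psi(a)$. For fixed $g$ we have $\mathbb E[1/f]=1$. Gaussian integration by parts gives $\mathbb E[1/t']=\mathbb E[z\xi]$. With (6), this yields the identities (Talagrand, 1996)
$$\mathrm{KL}(p_g\|\varphi)=\mathbb E\psi_0(\log f)=\mathbb E\psi_0(\log t')+\tfrac12\mathbb Eu^2 .$$
Also $u\xi=\log t'-\log f-u^2/2$. This proves the bounds involving $u$ and $f$. Taking $g=\sqrt D\theta_i$ and using Jensen's inequality proves those involving $x^+$ and $\ell^+$.

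Comparing $p_g$ with the Gaussian of the same variance gives $\mathrm{KL}(p_g\|\varphi)\gtrsim\psi(g^\top Kg-1)$. The variable $g^\top Kg-1$ has second moment $2\operatorname{tr}K^2\le2$ and fourth moment $O((\operatorname{tr}K^2)^2)$. The Paley–Zygmund inequality gives $\operatorname{tr}K^2\lesssim\alpha$.

Finally, since $\mathbb Ey=0$,
$$\mathbb E\cos\xi-e^{-1/2}=e^{-1/2}\,\mathbb E[e^{-y/2}-1+y/2]\gtrsim\mathbb E\psi(y).$$
The left side is $O(\sqrt\alpha)$ by Pinsker's inequality. ∎

**The regular set.** Fix $M\ge1$. From now on, implied constants may depend on $M$. We also assume $\mathbb E|x|^{16}\lesssim1$. This holds after any exact layer, because the coordinates in its basis are standard normal.

On $\{\ell\le M+1\}$ the density of $X$ is at most $e^{(M+1)D}(2\pi)^{-D/2}$. So any ball of radius $a$ in the variable $x$ has mass at most $(e^{M+2}a)^D$ within this set. Cover a line segment by such balls and sum over dyadic radii. This gives $\varrho=\varrho(M)\in(0,1)$ such that, for every line $\Lambda$ through the origin,
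$$\mathbb E\big[\operatorname{dist}(x,\Lambda)^{-3};\ \operatorname{dist}(x,\Lambda)\le\varrho,\ |x|\le2,\ \ell\le M+1\big]\le e^{-3D}.\tag{9}$$
Put $\eta=\varrho^2/100$ and
$$\mathcal A=\{\ell\le M+1,\ |y|\le\eta\}.$$

Call a scalar function $\omega(x)$ or a vector field $w(x)$ *admissible* if it is $O(1)$ and vanishes outside $\mathcal A$. Put $K_w=\mathbb E\,ww^\top$. For fixed $g$, let $A^\omega_g$ and $B^w_g$ be the densities of the signed measures $\mathbb E_x[\omega\,1_{\xi\in\cdot}]$ and $\mathbb E_x[(g\cdot w)1_{\xi\in\cdot}]$. Define
$$\|N\|_*^2=\mathbb E_g\int_{|s|\le\sqrt D}N_g(s)^2\,\frac{e^{\eta s^2}}{\varphi(s)}\,ds.$$

**Lemma 2.** *Let $\omega$ and $w$ be admissible.*

*(a) With $P(s)=\mathbb E\omega+(g\cdot\mathbb E[\omega x])\,s+\frac12\mathbb E[\omega y]\,(s^2-1)$, we have*
$$\|A^\omega-P\varphi\|_*^2\lesssim\alpha .$$

*(b) We have*
$$\|B^w+\partial_sA^{w\cdot x}-(g\cdot\mathbb Ew)\varphi\|_*^2\lesssim\sqrt\alpha\,\|K_w\|_F+e^{-D}.$$

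*Proof.* We first convolve in $s$ with a narrow Gaussian. This only adds a small amount to the variances below. All bounds are uniform in that amount and pass to the limit by lower semicontinuity.

Let $\bar x$ be an independent copy of $x$, and let bars denote values at $\bar x$. Put $\rho=x\cdot\bar x$ and $r=|x|$, and let $\varphi_r$ be the density of $\mathcal N(0,r^2)$. Let $k_\rho(s)$ be the density of $(g\cdot x,g\cdot\bar x)$ at $(s,s)$. We view it as a function of the covariance $\rho$, with the variances held fixed. Recall that $\partial_\rho$ acts on a bivariate Gaussian density as the mixed spatial derivative.

For fixed $s$, project onto the affine functions of $g$. In (a), the projection is
$$\mathbb E[\omega\varphi_r]+g\cdot\mathbb E[\omega x\,s\varphi_r/r^2],$$
and the remainder has variance
$$\mathbb E\big[\omega\bar\omega\,(k_\rho-k_0-\rho\,\partial_\rho k|_{\rho=0})\big].$$

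In (b), $B^w+\partial_sA^{w\cdot x}$ has the form $g\cdot U-\operatorname{div}_gU$, where $U$ is the vector-valued density of $\mathbb E_x[w\,1_{\xi\in\cdot}]$. By Gaussian integration by parts, its projection is $g\cdot\mathbb E[w\varphi_r]$. The remainder has variance
$$\mathbb E\big[(w\cdot\bar w)(k_\rho-k_0)+(w\cdot\bar x)(\bar w\cdot x)\,\partial_\rho k_\rho\big].$$

Consider first the pairs with $\operatorname{dist}(\bar x,\mathbb Rx)\le\varrho$. Both integrands are $O(\operatorname{dist}(\bar x,\mathbb Rx)^{-3})$. By (9), these pairs contribute $O(e^{-D})$ to the squared norms.

All other pairs have $|\rho|\le1-49\eta$. For covariances between $0$ and $\rho$, the eigenvalues of the covariance matrix then lie in $[48\eta,2-48\eta]$. So the first two $\rho$-derivatives of $k$ are $O(\varphi(s)e^{-2\eta s^2})$. By Taylor's theorem, the contribution in (a) is $O(\mathbb E\rho^2)=O(\operatorname{tr}K^2)$. In (b) it is at most a constant times
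$$\mathbb E|(w\cdot\bar w)\rho|+\mathbb E(w\cdot\bar x)^2\le2\|K_w\|_F\|K\|_F .$$

It remains to expand the projections in $y$. Up to a polynomial in $s$ times $\varphi_{\sqrt{1+\eta}}$,
$$\varphi_r-\varphi-\tfrac y2(s^2-1)\varphi=O(y^2),\qquad \varphi_r-\varphi=O(|y|),\qquad s\varphi_r/r^2-s\varphi=O(|y|).$$
For scalar $a(x)$ we have $|\mathbb E[ax]|^2\le\|K\|_F\,\mathbb Ea^2$, and likewise for $w$. Lemma 1 gives $\mathbb E[y^2;\mathcal A]\lesssim\sqrt\alpha$ and $\|K\|_F\lesssim\sqrt\alpha$. The three errors therefore contribute $O(\alpha)$, $O(\sqrt\alpha\|K_w\|_F)$ and $O(\alpha)$, respectively. ∎

**Truncation.** Suppose that $\alpha\le\alpha_0$, where $\alpha_0=\alpha_0(M)$ is small. Put $R=20\sqrt{\log(1/\alpha)}$, so that $2R\le\sqrt D$. Let $\chi$ equal $1$ on $[-R,R]$, vanish outside $[-2R,2R]$, and be linear in between. Define
$$\tilde u=\chi\cdot\operatorname{clip}_R(u),\qquad\mathcal E=\{|\xi|<R,\ |u|<R\}.$$
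On $\mathcal E$ we have $\tilde u=u$ and $\tilde u'=t'-1$. Elsewhere $\tilde u'\ge-2$. The variable $z$ is standard normal, and $\xi$ is normal given $x$. Hence, for admissible $w$,
$$\mathbb P(\mathcal E^c\cap\mathcal A)\lesssim\alpha^{40},\qquad\mathbb E\big[|u-\tilde u|\,|g\cdot w|\big]\lesssim\alpha^2.\tag{10}$$

**Lemma 3.** *If $\alpha\le\alpha_0$ and $w$ is admissible with $w\cdot x\ge0$, then*
$$\big|\mathbb E[\tilde u\,g\cdot w-(w\cdot x)\tilde u']\big|\lesssim\alpha^{3/4}\|K_w\|_F^{1/2}+e^{-D/2}.$$

*Proof.* Lemma 2(b) shows that $A^{w\cdot x}_g$ is absolutely continuous on the support of $\tilde u$. The expectation therefore equals $\mathbb E_g\int\tilde u\,(B^w+\partial_sA^{w\cdot x})$. By the same lemma, Cauchy–Schwarz and $|\mathbb Ew|^2\le\|K_w\|_F$, it suffices to prove
$$\mathbb E_g\int\tilde u^2e^{-\eta s^2}\varphi\lesssim\alpha,\qquad\Big\|\int\tilde u\varphi\Big\|_{L^{8/7}(g)}\lesssim\alpha^{3/4}.\tag{11}$$

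By (8), $\mathbb E_g\int\min(u^2,1)\varphi\lesssim\alpha$. So for the first bound we only need to treat the set where $|u|>1$.

The function $g\mapsto W_2(p_g,\varphi)$ has mean $O(\sqrt\alpha)$ and Lipschitz constant at most $\|K\|_F^{1/2}\lesssim\alpha^{1/4}$. By Gaussian concentration, it exceeds $\alpha^{1/8}$ with probability at most $\exp(-c\alpha^{-1/4})$. Such $g$ contribute $O(\alpha)$.

If $|u(s)|>1$, monotonicity of $t$ gives $W_2^2(p_g,\varphi)\ge\varphi(|s|+1)/8$. For the remaining $g$ this forces $s^2\ge\frac14\log(1/\alpha)$. Then $\tilde u^2e^{-\eta s^2}\le R^2\alpha^{\eta/4}\lesssim1$, which proves the first bound.

For the second bound, $\int up_g=0$ gives
$$\Big|\int\tilde u\varphi\Big|\le\int|u-\tilde u|\,p_g+2H\Big(\int u^2p_g\Big)^{1/2}+RH^2 .$$
We have $\mathbb P(\mathcal E^c)\le\mathbb P(|z|\ge R/2)+\mathbb P(|u|\ge R/2)\lesssim\alpha$, so the right side has mean $O(R\alpha)$. The left side is also at most $R$. Its $L^{8/7}$ norm is thus $O(R\alpha^{7/8})$. ∎

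**Smooth statistics.** Fix smooth cutoffs with values in $[0,1]$. The first, $\chi_1(\ell)$, equals $1$ for $\ell\le M$ and $0$ for $\ell\ge M+1$. The second, $\chi_2(y)$, equals $1$ for $|y|\le\eta/2$ and $0$ for $|y|\ge\eta$.

**Proposition 1.** *Let $\Gamma(x)\in[0,1]$ depend only on $x/|x|$, with first and second derivatives $O(1)$ on $\{|y|\le\eta\}$. It may also depend on the history of the sample, which is held fixed during the step. Put $\Theta=\chi_1\chi_2\Gamma$ and $w=\chi_1\chi_2\nabla\Gamma$. Then*
$$|\mathbb E[\Theta^+-\Theta]|\lesssim\alpha+\|K_w\|_F^2.$$

*Proof.* The flow is invertible, so the history is a function of $x$. Since $\Theta$ is bounded, we may assume $\alpha\le\alpha_0$.

The remainder in the first-order Taylor expansion of $\Theta$ is $O(|x^+-x|^2+\psi(\ell^+-\ell))$. It has mean $O(\alpha)$ by Lemma 1. By (7), the first-order terms equal, up to $O(1/D)$,
$$\mathbb E[u\,g\cdot w]+\mathbb E[\omega_2\,u\xi]-\mathbb E[\omega_1\log f],$$
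where $\omega_1=\chi_1'\chi_2\Gamma$ and $\omega_2=2\chi_1\chi_2'\Gamma$.

*First term.* We have $w\cdot x=0$. Lemma 3, (10) and Young's inequality bound this term by $O(\alpha+\|K_w\|_F^2)$.

*Reduction of the other two.* Let $U$ be $u\xi$ or $\log f$, and put $\tilde U=\operatorname{clip}_1(U)\,1_{|s|\le\sqrt D}$. Lemma 1 and (8) give
$$\mathbb E[|U-\tilde U|;\mathcal A]\lesssim\alpha,\qquad \mathbb E_g\int\tilde U^2\varphi\lesssim\alpha.$$
By Lemma 2(a), $\mathbb E[\omega U]=\mathbb E_g\int\tilde UP\varphi+O(\alpha)$.

*Second term.* The weight $\omega_2$ vanishes for $|y|\le\eta/2$, so $\mathbb E|\omega_2|\lesssim\sqrt\alpha$. Hence $\mathbb E_g\int P^2\varphi\lesssim\alpha$, and Cauchy–Schwarz bounds the term by $O(\alpha)$.

*Third term.* The identities $\mathbb Ex=0$ and $\operatorname{tr}K=1$ give $\mathbb E_g\int(f-1)P\varphi=0$. Moreover,
$$|\operatorname{clip}_1(\log f)-(f-1)|\lesssim(\sqrt f-1)^2.$$
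Up to an exponentially small tail, it therefore remains to bound $\mathbb E_g\int|P|(\sqrt{p_g}-\sqrt\varphi)^2$.

The constant term of $P$ contributes $O(\alpha)$. Both $|\mathbb E[\omega_1x]|$ and $|\mathbb E[\omega_1y]|$ are $O(\alpha^{1/4})$. By the moment assumption, the rest of $P$ has $L^8$ norm $O(\alpha^{1/4})$ under $\mathbb E_g\int(\cdot)(p_g+\varphi)$. Hölder's inequality bounds its contribution by $O(\alpha^{1/4}\alpha^{7/8})$. ∎

### A.4 Proof of Theorem 3

Expectations now include all rotations. Let $\delta_l,\alpha_l,K_l$ refer to the sample after $l$ layers, so that $\Delta_L=\sum_{l<L}\mathbb E\delta_l$. Let $\Pi$ project onto the $d$ leading eigenvectors of $K_0$. Then $\mathbb E|\Pi x_0|^2\ge\beta$.

Lemma 1 gives $\alpha_0'\gtrsim\operatorname{tr}K_0^2\ge\beta^2/d$, where $\alpha_0'=\delta_0+1/D$. As $d\le cD$, we get $\delta_0\gtrsim\beta^2/d$. This settles $L=1$.

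Let $L\ge2$. We may assume $\Delta_L\le c_*$ for a small constant $c_*(\beta,\sigma)$, since otherwise there is nothing to prove. Take
$$M=10^4\big(1+\log(1/\sigma)\big)/\beta^2,\qquad \Gamma=|\Pi x|^2/|x|^2.$$
For $c_*$ and $c$ small enough, Lemma 1 and Markov's inequality give
$$\mathbb E|\Pi x_1|^2\ge\frac\beta2,\qquad\mathbb P(\ell_1>M)\le\frac{\beta^2}{10^4},\qquad\mathbb P(|y_1|>\eta/2)\le\frac{\beta^2}{10^4}.$$
Together with $\mathbb E|x_1|^4\le3$, this yields $\mathbb E\Theta_1\ge\beta/8$.

The field $w$ is a bounded combination of $\Pi x$ and $x$. So $K_w\preceq C(\Pi K\Pi+K)$, and $\|K_w\|_F^2\lesssim\alpha$. Proposition 1 then gives, for $1\le l<L$,
$$\mathbb E\Theta_l\ge\beta/8-C(c_*+L/D)\ge\beta/16 .$$
Since $|\Pi x|^2\ge\Theta/2$, Lemma 1 and Jensen's inequality give
$$\mathbb E\delta_l+\tfrac1D\gtrsim\mathbb E\operatorname{tr}K_l^2\ge\frac{(\mathbb E|\Pi x_l|^2)^2}d\gtrsim\frac{\beta^2}d .$$
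For $d\le cD$ the term $1/D$ is absorbed. Summing over $l$ proves the theorem. ∎

### A.5 Proof of Theorem 4

Take $M=1$. All implied constants are absolute and independent of $c_0$. We have $\sigma^2\ge1-c_0$, so the loss is at most $c_0D$ at all times. We may assume $D\ge1/c_0$, as the claim is otherwise trivial for large $C$. Thus every layer has $\alpha\le2c_0$, which is below the threshold of Lemma 3. The moment assumption also holds for the input.

Let $\Pi$ project onto the $d$ leading eigenvectors of $K_0$. Attach to each sample the fixed unit vector
$$e=\Pi^\perp x_0/|\Pi^\perp x_0|,$$
and put $a=e\cdot x$. Call a sample *regular* if it lies in $\mathcal A$ and $a\ge|x|/2$. Let $\tau$ be the first time at which it is not regular, capped at $L$. Let $\mathcal G$ be the event that it is regular at all times $0,\dots,L$.

On $\{\tau>0\}$ we have $|\Pi^\perp x_0|\ge1/3$. Also $\Pi^\perp K_0\Pi^\perp\preceq I/d$. Therefore
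$$\big\|\mathbb E[ee^\top;\tau>0]\big\|_F\le3/\sqrt d.\tag{12}$$

Let $\operatorname{Lg}$ equal $\log$ on $[1/4,\infty)$ and its tangent line below $1/4$. Then $\operatorname{Lg}\ge\log$, it is $4$-Lipschitz, and $|\operatorname{Lg}''|\le16$. Define
$$J=\ell-y/2+\operatorname{Lg}(a).$$
Since $a\le|x|$, we always have $J\le\ell$. We show that $J$ is a part of the loss that the layers barely reduce.

**Step 1: initial values.** Write $p(X\mid S)$ for the conditional density of the input. Then $\mathbb E[p(X)/p(X\mid S)]\le1$, and
$$\tfrac1D\log\frac{p(X\mid S)}{\gamma(X)}\le2c_0+\frac{\sigma\,S\cdot Z}D .$$
Hence $\mathbb E(\ell_0-2c_0)_+\lesssim D^{-1/2}$.

The variable $a_0^2$ differs from $\sigma^2+|\Pi^\perp S|^2/D$ by $O(d/D+D^{-1/2})$ in mean absolute value. As $\mathbb Ey_0=0$, it follows that
$$\mathbb E[\ell_0-J_0]=-\mathbb E\operatorname{Lg}(a_0)\le G_d+C(d/D+D^{-1/2}).\tag{13}$$

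**Step 2: few samples become irregular.** Let $\Gamma$ be a smooth function of $a/|x|$ that equals $0$ below $1/2$ and $1$ above $3/4$. For small $c_0$, Step 1 and Markov's inequality give $1-\mathbb E\Theta_0\lesssim d/D+D^{-1/2}$.

Apply Proposition 1 at each step $l$, with $\Gamma$ multiplied by $1_{\tau>l}$. The field $w$ is a bounded combination of $e$ and $x$, so $\|K_w\|_F^2\lesssim\alpha+1/d$ by (12). Since $\Theta_\tau=0$ on $\mathcal G^c$,
$$\mathbb P(\mathcal G^c)\le1-\mathbb E\Theta_\tau\lesssim\Delta_L+L/d+d/D+D^{-1/2}.\tag{14}$$

**Step 3: fluctuations of $J$.** Consider one layer and a regular sample. By (6),
$$J^+-J=\operatorname{Lg}(a^+)-\log a-j,$$
where $j$ is the average of $\log t'$ over the $D$ directions of the layer.

For any $U\in L^2(S^{D-1})$,
$$\operatorname{Var}\Big(\frac1D\sum_iU(\theta_i)\Big)\le\frac2D\operatorname{Var}U(\theta_1).$$
Indeed, averaging over $\theta_2\perp\theta_1$ acts on spherical harmonics of odd degree as zero. On degree $2k\ge2$ it acts as a scalar of modulus $\prod_{i=1}^k\frac{2i-1}{D+2i-3}\le\frac1{D-1}$.

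We apply this to $a^+$ and $j$. For $a^+$ the summands are $z\sqrt D\,\theta_i\cdot e$, which have bounded second moment. For $j$ we need
$$\mathbb E[(\log t')^2;\mathcal A]\lesssim1.\tag{15}$$
The negative part is controlled by $\mathbb E[1/t']\le1$. For the positive part, write $\log t'=\log p_g(\xi)+z^2/2+\frac12\log2\pi$. Cauchy–Schwarz then applies, because $\int\log_+^4p_g\lesssim1$ and, by (9),
$$\mathbb E_g\int(A_g^{1_{\mathcal A}})^2=(2\pi)^{-1/2}\,\mathbb E\big[|x-\bar x|^{-1};\ x,\bar x\in\mathcal A\big]\lesssim1 .$$
So the variances of $a^+$ and $j$ given the sample have mean $O(1/D)$ over regular samples.

Put $\hat a=\mathbb E_Qa^+$. Taylor's theorem gives
$$J^+-J\ge-\big(\mathbb E_Qj+\log a-\operatorname{Lg}\hat a\big)_+-8(a^+-\hat a)^2+\big[\operatorname{Lg}'(\hat a)(a^+-\hat a)-(j-\mathbb E_Qj)\big].\tag{16}$$
The square bracket is a martingale increment. Up to time $\tau$, the last two terms therefore sum to $O(\sqrt{L/D})$ in $L^1$.

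**Step 4: drift of $J$.** Put $m=\mathbb E_g[(t'-1)1_{\mathcal E}]$, a function of the sample. Jensen's inequality and $\mathbb E\log\kappa\le0$ give
$$\mathbb E_Qj\le\mathbb E_g\log t'\le\log(1+m)+\mathbb E_g[1_{\mathcal E^c}\log_+t'].$$
By (10) and (15), the last term has mean $O(\alpha^2)$ over regular samples. The properties of $\operatorname{Lg}$ give
$$\operatorname{Lg}\hat a\ge\log a+\log(1+m)-4(a+am-\hat a)_+ .$$

Now $m\le\mathbb E_g\tilde u'+2\,\mathbb P_g(\mathcal E^c)$. By (7) and (10), up to terms of mean $O(\alpha^2+1/D)$,
$$(a+am-\hat a)_+\le\big(a\,\mathbb E_g\tilde u'-\mathbb E_g[\tilde u\,g\cdot e]\big)_+ .$$
Apply Lemma 3 with $w=e$ on the samples where $\tau>l$ and this last expression is positive, and with $w=0$ elsewhere. By (12), the first term of (16) has mean of size
$$O\big(\alpha^{3/4}d^{-1/4}+\alpha^2+1/D\big).$$

We sum over the layers, using $\sum_l\mathbb E\alpha_l=\Delta_L+L/D$, the bound $\alpha\le2c_0$ and Young's inequality. This gives
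$$\mathbb E(J_0-J_\tau)_+\le(\tfrac14+Cc_0)\Delta_L+C\sqrt{L/d}.\tag{17}$$

**Step 5: conclusion.** Since $J\le\ell$ and $\mathbb E(\ell_L)_-\le1/D$, we have $\mathbb E\ell_L\ge\mathbb E[J_L;\mathcal G]-1/D$. Also $\tau=L$ on $\mathcal G$. Therefore
$$\Delta_L=\mathbb E\ell_0-\mathbb E\ell_L\le\mathbb E[\ell_0;\mathcal G^c]+\mathbb E[\ell_0-J_0]+\mathbb E(J_0-J_\tau)_++1/D .$$
By Step 1, the first term is at most $2c_0\,\mathbb P(\mathcal G^c)+CD^{-1/2}$. Inserting (13), (14) and (17) gives
$$\Delta_L\le G_d+(\tfrac14+Cc_0)\Delta_L+C\big(\sqrt{L/d}+d/D\big).$$
Choosing $c_0$ so that $Cc_0\le1/4$ completes the proof. ∎
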